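\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mincut}{mincut}

\begin{document}

\title{A Short Proof of the Algebraic Min-cut Theorem for Deterministic Wireless Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear deterministic network model of Avestimehr, Diggavi and Tse (the ADT model), the value of a cut is the rank of the channel that crosses it. Kim and M\'edard identified the min-cut of an acyclic ADT network with the largest rank of its system matrix, when the size of that matrix is not a constraint. Their proof rests on the ADT capacity theorem. Other routes use augmenting paths, matroid theory, or an auxiliary network and an induction on its relays.

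In this paper, we prove the theorem directly, over every finite field. We treat the coding coefficients as indeterminates, and place a relay on the side of the source if it hears some source signal that the destination does not hear. One application of the product rule shows that this cut is tight. One monomial of a determinant then gives an optimal code, in which relays only forward symbols. The same proof applies to networks with cycles and unit delays, with ranks taken over the rational functions in the delay.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Broadcast and interference couple the links of a wireless network, so its throughput cannot be found by counting disjoint paths. The ADT model \cite{adt} keeps these two effects and makes the channel a linear map over a finite field. Kim and M\'edard \cite{km} placed the model in the algebraic framework of \cite{algebraic}, where a linear code is summarized by a \emph{system matrix} $M$. Their main result \cite[Theorem 2]{km} is that, in an acyclic network and for $M$ of sufficient size,
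\begin{equation}\label{eq:main}
\max_{\text{codes}}\ \rank M=\min_{\text{cuts }\Omega}\ \rank G_\Omega ,
\end{equation}
where $G_\Omega$ is the channel matrix across $\Omega$, and that this number is the capacity. The hard part is to exhibit a code and a cut of equal value. In \cite{km}, this part is imported from the ADT capacity theorem.

Several proofs of the hard part are available. Reference \cite{adt} uses random codes on long blocks for layered networks, and unfolds a general network in time. For layered networks, scalar codes are obtained by path augmentation in \cite{af}\cite{sr}, by an extension of the Rado--Hall theorem together with polymatroid intersection in \cite{ys}, and by linking systems and matroid theory in \cite{giz}.

The closest work is that of Park and Sahai \cite[Theorem 2]{ps}, who prove \eqref{eq:main} for indeterminate coefficients and arbitrary topology. They add a circulation arc and internal states to build an auxiliary single-hop network, show that this shifts both sides of \eqref{eq:main} by the same offset, and treat the auxiliary network by induction on its relays. The last step is a rank formula of the kind introduced by Anderson and Clements \cite{ac}. Such formulas can also be derived from matroid theory \cite{lm}, as can Lov\'asz's theorem on spaces spanned by rank-one matrices \cite{lovasz}; Weaver \cite{weaver} relates the latter to a linear form of Menger's theorem.

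In this paper, we give a proof of \eqref{eq:main} that stays in the original network and writes a minimum cut down. It uses no induction, augmentation or submodularity, and it quotes no min-max theorem. The whole of the hard part is the one-line identity \eqref{eq:key}, obtained by differentiating the equation that defines the cut.

The tools are classical. That a first-order perturbation of a matrix of maximal rank sends its kernel into its image goes back at least to Flanders \cite{flanders}. Extracting a min-max theorem from a generic matrix is a theme of Geelen's work \cite{geelen}, and Wang and Lin \cite{wl} use coded feedback to locate minimum cuts in wired networks. Our Theorem \ref{thm:invariance} is a form of the nullity theorem for a matrix and its inverse \cite{gustafson}\cite{fm}. The determinant \eqref{eq:border} appears in \cite{rlc}, and isolating one of its monomials is a standard device (see \cite[Proposition 1.5]{weaver}). We prove these facts where we need them. Our contribution is the proof of Theorem \ref{thm:tight}, which to our knowledge is new.

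Sections \ref{sec:model} and \ref{sec:algebraic} fix the model and its matrices. Section \ref{sec:mincut} contains the proof of \eqref{eq:main}. Section \ref{sec:maxflow} deduces the unicast capacity and, for fields larger than the number of destinations, the multicast theorem. Section \ref{sec:cycles} treats cycles.

\section{Network Model}\label{sec:model}

We use the model of \cite{km}. A network $G$ has a finite node set $\m{V}$, and each node $V$ owns finite sets $I(V)$ of \emph{input ports} and $O(V)$ of \emph{output ports}. For a set of nodes $\Omega$, we write $I(\Omega)$ and $O(\Omega)$ for the corresponding unions. Edges lead from output ports to input ports. An output port sends one symbol of $\F_q$ along all of its edges, and an input port receives the sum of the symbols that reach it. The network is \emph{acyclic} if the edges induce no directed cycle on $\m{V}$. It need not be layered.

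Fix a source $S$ and a destination $T\ne S$. The source holds $\mu$ symbols, and the destination produces $\nu$ symbols. A linear code consists of three families of coefficients in $\F_q$:
\begin{itemize}
\item $\alpha_{(i,e)}$ is the weight of the $i$-th source symbol at the port $e\in O(S)$;
\item $\beta_{(e',e)}$ is the weight of the symbol received at $e'\in I(V)$ in the symbol sent at $e\in O(V)$, for each node $V$;
\item $\epsilon_{(e',k)}$ is the weight of the symbol received at $e'\in I(T)$ in the $k$-th symbol produced by $T$.
\end{itemize}
A connection of integer rate $R$ is \emph{feasible} if, with $\mu=\nu=R$, some such code makes $T$ reproduce the source symbols.

\begin{example}\label{ex:network}
Let $S$ have two output ports, one wired to a relay $V_1$ and the other to a relay $V_2$. Relay $V_i$ has one input port, one output port, and coefficient $\beta_i$. Each relay is wired to both of the two input ports of $T$.
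\end{example}

\section{Algebraic Formulation}\label{sec:algebraic}

The \emph{channel matrix} $H$ has rows $O(\m{V})$ and columns $I(\m{V})$. Its entry $H_{e,e'}$ is $1$ if $(e,e')$ is an edge and $0$ otherwise. (Arbitrary gains in $\F_q$ on the edges would change nothing below.) The \emph{coding matrix} $K$ has rows $I(\m{V})$ and columns $O(\m{V})$, with
\[
K_{e',e}=\begin{cases}
\beta_{(e',e)} & \text{if $e'$ and $e$ belong to the same node,}\\
0 & \text{otherwise.}
\end{cases}
\]

Signals are row vectors. If a vector $u$ is injected at the output ports, the transmitted vector $x$ and the received vector $y$ satisfy $y=xH$ and $x=u+yK$. Hence $y=uP$, where
\begin{equation}\label{eq:P}
P=(I-HK)^{-1}H
\end{equation}
is the \emph{response matrix}. For sets of nodes $\Omega$ and $W$, we write $P[\Omega,W]$ for the submatrix with rows $O(\Omega)$ and columns $I(W)$, and likewise for $H$. A single node or port may stand in place of a set.

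With the output ports listed first, the adjacency matrix and the system matrix of \cite{km} are
\[
F=\begin{pmatrix}0&H\\K&0\end{pmatrix},\qquad M=A(I-F)^{-1}B^{\top}.
\]
Here $A$ has $\mu$ rows, with the entries $\alpha_{(i,e)}$ in the columns $O(S)$, and $B$ has $\nu$ rows, with the entries $\epsilon_{(e',k)}$ in the columns $I(T)$. Their other columns are zero. In an acyclic network, $F$ is strictly triangular in a suitable order of the ports, so $\det(I-HK)=\det(I-F)=1$.

The upper right block of $(I-F)^{-1}$ is $P$. Thus $M$ is $P[S,T]$ multiplied on each side by a freely chosen matrix, and for fixed $\beta$,
\begin{equation}\label{eq:AB}
\max_{\alpha,\epsilon}\ \rank M=\min\{\mu,\ \nu,\ \rank P[S,T]\}.
\end{equation}
The maximum is attained by $0$--$1$ matrices $A$ and $B$ that select a nonsingular submatrix. When $\mu=\nu$, the Schur complement formula gives
\begin{equation}\label{eq:border}
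\det\begin{pmatrix}I-F&B^{\top}\\A&0\end{pmatrix}=(-1)^{\mu}\det(I-F)\det M .
\end{equation}

\section{Algebraic Characterization of Min-cut}\label{sec:mincut}

\begin{definition}
A \emph{cut} is a set $\Omega\subseteq\m{V}$ with $S\in\Omega$ and $T\notin\Omega$. We put $G_\Omega=H[\Omega,\Omega^c]$ and, following \cite{adt},
\[
\mincut(S,T)=\min_\Omega\ \rank G_\Omega .
\]
\end{definition}

The next two theorems hold for a matrix $H$ over any field $\F$, and they do not need acyclicity. Both use the fact that two matrices with equally many rows have the same rank if their left kernels have the same dimension. The first says that coding inside the nodes does not change the rank across a cut.

\begin{theorem}[Cut Invariance]\label{thm:invariance}
Let the coefficients $\beta$ lie in any field containing $\F$, with $I-HK$ invertible. Then $\rank P[\Omega,\Omega^c]=\rank G_\Omega$ for every cut $\Omega$.
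\end{theorem}
\begin{IEEEproof}
The map $x\mapsto u=x(I-HK)$ is a linear bijection, and $xH=uP$. Call this common vector $y$. If $y$ vanishes on $I(\Omega^c)$, then $x-u=yK$ vanishes on $O(\Omega^c)$, because $K$ only joins ports of the same node. In that case $x$ is supported on $O(\Omega)$ if and only if $u$ is. So the map carries the left kernel of $H[\Omega,\Omega^c]$ onto that of $P[\Omega,\Omega^c]$, both extended by zeros.
\end{IEEEproof}

Now let the $\beta_{(e',e)}$ be independent indeterminates, and work over the field of rational functions $\F(\beta)$. The matrix $I-HK$ is invertible there, since its determinant is $1$ at $\beta=0$. Formal partial derivatives on $\F(\beta)$ obey the product rule in every characteristic. Define
\begin{align*}
\m{U}&=\{u\in\F(\beta)^{O(S)} : uP[S,T]=0\},\\
\Omega^*&=\{S\}\cup\{V : uP[S,V]\neq0\text{ for some }u\in\m{U}\}.
\end{align*}
In words, $\m{U}$ consists of the source signals that $T$ does not hear, and $\Omega^*$ consists of $S$ and the nodes that hear one of them. Since $T\notin\Omega^*$, this is a cut. Let $W$ be its complement.

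\begin{theorem}[Tight Cut]\label{thm:tight}
Over $\F(\beta)$, we have $\rank P[\Omega^*,W]=\rank P[S,T]$.
\end{theorem}
\begin{IEEEproof}
No node of $W$ hears a signal of $\m{U}$, and $T\in W$. So $P[S,W]$ has left kernel $\m{U}$, and therefore has the same rank as $P[S,T]$. It remains to show that, for $V\in\Omega^*\setminus\{S\}$ and $e\in O(V)$, the row $P[e,W]$ lies in the row space of $P[S,W]$.

Choose $u\in\m{U}$ and $e'\in I(V)$ such that the scalar $c=uP[S,e']$ is nonzero, and let $\partial=\partial/\partial\beta_{(e',e)}$. Differentiating $(I-HK)P=H$ gives $\partial P=P(\partial K)P$, which is column $e'$ of $P$ times row $e$ of $P$. Differentiating $uP[S,W]=0$ therefore gives
\begin{equation}\label{eq:key}
(\partial u)\,P[S,W]+c\,P[e,W]=0 .
\end{equation}
Since $c\ne0$, this is the required relation.
\end{IEEEproof}

We can now prove \eqref{eq:main}. The statement below also records the dependence on the size of $M$, which \cite[Theorem 2]{km} leaves implicit.

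\begin{theorem}[Algebraic Min-cut Theorem]\label{thm:main}
For an acyclic network over any finite field $\F_q$,
\[
\max_{\alpha,\beta,\epsilon\text{ in }\F_q}\rank M=\min\{\mu,\ \nu,\ \mincut(S,T)\}.
\]
In particular, the maximum is $\mincut(S,T)$ when $\mu=|O(S)|$ and $\nu=|I(T)|$. It is attained with all coefficients in $\{0,1\}$ and at most one $1$ in each row and column of $K$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:AB}, it suffices to show that the largest rank of $P[S,T]$ is $\mincut(S,T)$. For every code and every cut $\Omega$, the matrix $P[S,T]$ is a submatrix of $P[\Omega,\Omega^c]$. By Theorem \ref{thm:invariance}, its rank is at most $\rank G_\Omega$.

Conversely, let $r=\rank G_{\Omega^*}$. By Theorems \ref{thm:invariance} and \ref{thm:tight}, $P[S,T]$ has rank $r$ over $\F_q(\beta)$. Apply \eqref{eq:border} to $0$--$1$ matrices $A$ and $B$ that select a nonsingular $r\times r$ submatrix of it. The left side is then a nonzero polynomial $f(\beta)$. The variable $\beta_{(e',e)}$ occurs in just one entry of the bordered matrix, in row $e'$ and column $e$. Hence every monomial of $f$ is a product of distinct variables, no two of which share a port.

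Take a monomial of least degree in $f$. Set its variables to $1$ and all others to $0$. Every other monomial of $f$ vanishes, so the value of $f$ is nonzero. For this code, $\rank P[S,T]\ge r\ge\mincut(S,T)$.
\end{IEEEproof}

\begin{example}
In the network of Example \ref{ex:network},
\[
P[S,T]=\begin{pmatrix}\beta_1&\beta_1\\\beta_2&\beta_2\end{pmatrix},
\]
and $\m{U}$ is spanned by $u=(\beta_2,-\beta_1)$. Both relays hear $u$, so $\Omega^*=\{S,V_1,V_2\}$. At $V_1$, identity \eqref{eq:key} reads
\[
(0,-1)\,P[S,T]+\beta_2\,(1,1)=0 .
\]
The matrix $G_{\Omega^*}$ has all entries equal to $1$. The min-cut is therefore $1$, although two port-disjoint paths join $S$ to $T$.
\end{example}

Note that we differentiate $uP[S,W]=0$, and not merely $uP[S,T]=0$. The latter would only control what a relay can send to $T$. The former controls what it can send to the whole far side of the cut, and this is why no iteration is needed.

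The cut $\Omega^*$ is in fact the smallest minimum cut. For any minimum cut $\Omega$, the two ends of
\[
\rank P[S,T]\le\rank P[S,\Omega^c]\le\rank P[\Omega,\Omega^c]
\]
agree over $\F_q(\beta)$. So $P[S,\Omega^c]$ has left kernel $\m{U}$, which means that $\Omega^*\subseteq\Omega$.

\section{Min-cut Max-flow Theorem}\label{sec:maxflow}

In this section, we recover the operational statements. The next theorem gives \cite[Theorem 3]{km} and the assertion about capacity in \cite[Theorem 2]{km}. Its converse part is the usual cut-set bound, which we include for completeness.

\begin{theorem}[Min-cut Max-flow Theorem]\label{thm:maxflow}
For an acyclic network over $\F_q$ and an integer $R\ge1$, these conditions are equivalent:
\begin{enumerate}
\item the connection of rate $R$ from $S$ to $T$ is feasible;
\item $R\le\mincut(S,T)$;
\item some code makes the $R\times R$ system matrix invertible.
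\end{enumerate}
Moreover, the capacity is $\mincut(S,T)$ symbols per use of the network, even if nonlinear block codes are allowed.
\end{theorem}
\begin{IEEEproof}
Conditions 2) and 3) are equivalent by Theorem \ref{thm:main}. Condition 1) says that $M=I$ for some code, which implies 3). Given 3), replacing $B^{\top}$ by $B^{\top}M^{-1}$ yields 1).

Now take any code that uses the network $n$ times, and any cut $\Omega$. Let $x_t$ be the vector sent from $O(\Omega)$ at time $t$. Going through the nodes of $\Omega^c$ in topological order, we see that everything they receive and send is determined by $x_1G_\Omega,\dots,x_nG_\Omega$. This list takes at most $q^{n\rank G_\Omega}$ values, so at most that many messages are decoded correctly. At any rate above $\rank G_\Omega$, the probability of decoding a uniform message therefore tends to zero. For a randomized code, condition on its randomness.
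\end{IEEEproof}

The passage to multicast is the argument of \cite{rlc}. It uses the Schwartz--Zippel bound \cite{schwartz}: a nonzero polynomial of total degree at most $N$ over $\F_q$ vanishes at a uniformly random point with probability at most $N/q$.

\begin{corollary}[Random Coding for Multicast]
Consider an acyclic network over $\F_q$ with destinations $T_1,\dots,T_N$, where $q>N$ and $R\le\mincut(S,T_i)$ for all $i$. Let $\eta$ be the number of output ports. If the coefficients $\alpha$ and $\beta$ are independent and uniform in $\F_q$, then with probability at least $(1-N/q)^{\eta}>0$, every destination can recover the $R$ source symbols.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{thm:main}, we can fix a matrix $B_i$ for each $T_i$ such that its $R\times R$ system matrix has a determinant $f_i(\alpha,\beta)$ that is not the zero polynomial. Group the variables by the output port that they feed. Each group lies in one column of the matrix in \eqref{eq:border}, so $f_1\cdots f_N$ has total degree at most $N$ in each group.

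Substitute random values one group at a time. At each step, view the product as a polynomial in the later groups, and apply the Schwartz--Zippel bound to one of its nonzero coefficients. The product stays nonzero with probability at least $1-N/q$ per step. If it survives all $\eta$ steps, all $N$ system matrices are invertible.
\end{IEEEproof}

\section{Networks with Cycles}\label{sec:cycles}

For a network with cycles, \cite{km} attaches a unit delay $D$ to each step from a port to the next. The system matrix becomes
\[
M(D)=A(D)(I-DF)^{-1}B(D)^{\top},
\]
where $\beta$ takes values in $\F_q$, and $\alpha$ and $\epsilon$ take values in $\F_q(D)$. The inverse exists for every code, because $\det(I-DF)=\det(I-D^2HK)$ equals $1$ at $D=0$.

\begin{theorem}[Min-cut with Cycles]
For any network over $\F_q$ with unit delays, and with ranks taken over $\F_q(D)$,
\[
\max_{\alpha,\beta,\epsilon}\ \rank M(D)=\min\{\mu,\ \nu,\ \mincut(S,T)\}.
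\]
The maximum is attained by a $0$--$1$ code as in Theorem \ref{thm:main}.
\end{theorem}
\begin{IEEEproof}
The upper right block of $(I-DF)^{-1}$ is $D(I-D^2HK)^{-1}H$. Up to a nonzero scalar, this is the response matrix \eqref{eq:P} of the channel $D^2H$ over the field $\F=\F_q(D)$. That channel has the same cut ranks as $H$. Theorem \ref{thm:invariance} and \eqref{eq:AB} thus give the upper bound. Theorems \ref{thm:invariance} and \ref{thm:tight} show that the response from $S$ to $T$ has rank $r=\rank G_{\Omega^*}$ over $\F(\beta)$, where $\Omega^*$ is formed for the channel $D^2H$.

Select a nonsingular $r\times r$ submatrix, and apply \eqref{eq:border} with $DF$ in place of $F$. The left side is a nonzero polynomial in $\beta$ with coefficients in $\F_q[D]$, and each variable again occupies a single entry. A monomial of least degree in $\beta$ gives, as before, a $0$--$1$ assignment at which this polynomial is nonzero. The selected submatrix is then nonsingular over $\F_q(D)$, and \eqref{eq:AB} completes the proof.
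\end{IEEEproof}

\section{Conclusions}

We have proved the algebraic min-cut theorem for acyclic ADT networks over every finite field, and its version for networks with cycles and unit delays. The proof has three steps. Coding does not change the rank across a cut. Under a generic code, the nodes that hear more than the destination form, with the source, a tight cut. A single monomial turns the generic code into a forwarding scheme. The second step takes the place of the random coding, path augmentation, matroid theory or induction in earlier proofs, and it needs only the product rule.

\end{document}
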